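# The Hop-Constrained Survivable Network Design Problem with Few Demands: Rerouting Theorems and Quasi-Polynomial Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an undirected graph with nonnegative edge costs, $d$ pairs of nodes and a hop bound $L$, we look for a cheapest subgraph that joins each pair by a prescribed number, at most $k$, of disjoint paths with at most $L$ edges. Different pairs may share edges, and $L$ is part of the input. For fixed $d$, $k$ and $\varepsilon>0$, we compute in quasi-polynomial time a network that costs at most $1+\varepsilon$ times the optimum and whose paths have at most $(1+\varepsilon)L$ hops. Without hop constraints we compute an exact optimum in quasi-polynomial time, for fixed $k$, polylogarithmically many pairs and polynomially bounded integer costs. We also show that every feasible network contains a subnetwork that is feasible for the bound $(1+\varepsilon)L$ and has tree-width bounded in terms of $d$, $k$ and $\varepsilon$. The results hold for edge-disjoint and for node-disjoint paths. They rest on a weighted form of the unique linkage theorem of Robertson and Seymour.

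**Keywords:** network design; survivability; hop-constraints; approximation scheme; linkages; tree-width

## 1. INTRODUCTION

Let $G=(N,E)$ be an undirected graph with a nonnegative rational cost $c(e)$ on each edge. Let $\{s_1,t_1\},\dots,\{s_d,t_d\}$ be pairs of distinct nodes, called *demands*, with *requirements* $k_1,\dots,k_d\le k$. A set $F\subseteq E$ is an *$L$-feasible network* if, for every $j$, it contains $k_j$ edge-disjoint $s_jt_j$-paths with at most $L$ edges (or *hops*) each. The *Hop-constrained Network Design Problem* (HNDP) asks for an $L$-feasible network of minimum cost. We denote this cost by OPT. An edge used by several demands is paid for only once. In the *node version*, the paths of each demand must also be internally node-disjoint.

The case $k_1=\dots=k_d=2$ is the problem of Huygens, Labbé, Mahjoub and Pesneau [10]. It models a network in which every demand needs a short working path and a short backup path. They give an integer programming formulation and a branch-and-cut algorithm for $L=2,3$, and name demands with several sources, and the next value of $L$, as directions for further work.

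Two obstacles limit what can be guaranteed in general. First, when $L$ is part of the input, deciding whether an $L$-feasible network exists is *NP*-complete, already for $d=1$ and $k=2$ [12]. So the hop bound has to be relaxed. Second, when $d$ is unrestricted, the case $L=2$ contains the dominating set problem [10], and relaxing $L$ by a factor below $3/2$ changes nothing. In this article we show that, once $d$ and $k$ are fixed, an arbitrarily small relaxation is enough.

The following theorems hold for both versions of the problem. In them, $n$ is the size of the input and $a$ is an absolute constant. The algorithms are deterministic.

**Theorem 1.** *Fix $d$, $k$ and $\varepsilon>0$. Given a feasible instance of the HNDP, with $L$ part of the input, one can compute in time $\exp(O(\log^a n))$ a $(1+\varepsilon)L$-feasible network of cost at most $(1+\varepsilon)\mathrm{OPT}$.*

**Theorem 2.** *Fix $k$. If there are no hop constraints and the costs are integers in $\{0,1,\dots,c_{\max}\}$, an optimal network for $d$ demands can be computed in time $\exp(O((d\log (nc_{\max}))^a))$.*

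**Theorem 3.** *For all $d$, $k$ and $\varepsilon>0$ there is an integer $w$ such that, for every $L$, every $L$-feasible network contains a $(1+\varepsilon)L$-feasible network of tree-width at most $w$.*

For one demand with $k=2$ and $L\le3$, the associated polytope is described in [11]. Botton et al. [5] give a formulation and a Benders decomposition for all $k$ and $L$. For a fixed number of demands, Babay et al. [2] solve the case $k=1$ in polynomial time. Chekuri and Jain [6] treat arbitrarily many demands, including fault-tolerant variants, with polylogarithmic losses in both cost and hops. Without hop constraints, the parameterized complexity of survivable network design is studied by Feldmann et al. [9], and Bansal et al. [3] give randomized algorithms for 2-connected networks on a constant number of terminals.

The closest work concerns disjoint paths of minimum total length between prescribed pairs. Björklund and Husfeldt [4] solved the case of two pairs. Very recently, Zhao and Xiao [20] gave a polynomial algorithm for any fixed number of pairs. They also use the unique linkage theorem, short connections between optimal paths, and regions defined by distances. Recursive cuts that a solution crosses few times are used for directed disjoint shortest paths in [1, 13].

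These algorithms do not solve the HNDP. Routing the demands separately can lose a factor $d$ in cost, and two paths of minimum total length can exceed the hop bound by a factor close to 2. Shortening a solution by rerouting is also delicate, because it may transfer a long segment from one path to another. We therefore decompose the union of all the paths into a part of bounded width and a family of *cells*. The first part is optimized exactly, with shared edges and individual lengths taken into account. The cells are chosen so that all demands can cross them at negligible total cost and length.

We refer to [8] for minors, tree-width, path-width and Menger's theorem. Auxiliary graphs are simple, and $V(H)$ is the node set of $H$. A *separation* of $H$ is a pair $(A,B)$ with $A\cup B=V(H)$ and no edge between $A\setminus B$ and $B\setminus A$. Its *order* is $|A\cap B|$. A set $Z$ is *well-linked* if every separation satisfies
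$$|A\cap B|\ge\min(|Z\cap A|,|Z\cap B|).$$
A set $Y\subseteq V(H)$ is a *$K$-cut* if some set of at most $K$ nodes meets every edge between $Y$ and its complement.

A *$q$-request* is a list of at most $q$ pairs of nodes, called *terminals*; the two nodes of a pair may coincide. A *linkage* for the request consists of node-disjoint paths, one joining each pair. The request is *feasible* if it has a linkage. A *$(q,d)$-task* is a graph with $d$ $q$-requests, and a *solution* consists of one linkage for each request. Different linkages of a solution may intersect. The *support* of a solution is the set of nodes it uses, and its *size* is the number of these nodes.

The article is organized as follows. Section 2 studies the nodes that no linkage can avoid. Section 3 proves the weighted rerouting theorem, and Section 4 derives the decomposition from it. Section 5 shows how to enumerate the cuts of an unknown solution. Section 6 gives the algorithms for tasks, and Section 7 applies them to the HNDP. Section 8 contains some concluding remarks.

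## 2. ESSENTIAL NODES

A node is *essential* for a feasible request if it belongs to every linkage. A linkage is *vital* if it contains all the nodes and is the only linkage for its request.

**Theorem 4 (Robertson and Seymour [18]).** *For every $q$ there is an integer $w$ such that every graph with a vital linkage of at most $q$ paths has tree-width less than $w$.*

We need the same statement for path-width. We believe that this strengthening, and the idea of composing permutations, are already in [18]. We include a proof for completeness.

**Lemma 1.** *For every $q$, the graphs with a vital linkage of at most $q$ paths have bounded path-width.*

**Proof.** We first consider paths whose ends are not paired.

**Claim.** Suppose that $r$ disjoint oriented paths cover all the nodes of a graph, and that no other system of $r$ disjoint paths leads from their first nodes to their last nodes, in any order. Then the graph has path-width at most $r$.

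*Proof.* Put a pebble on the first node of each path, and call a node *ahead* if it lies strictly after the pebble on its path. Suppose that the pebble of every unfinished path $i$ has a neighbor ahead other than its successor, say on path $\pi(i)$. Switching paths along a cycle of the map $\pi$ gives a second system, which is impossible. So some pebble has its successor as its only neighbor ahead. Advance that pebble and repeat. The sets formed by the pebbles and the node about to be pebbled give a path-decomposition. □

Let $\mathcal P$ be a vital linkage of $H$. By Theorem 4, $H$ has a rooted tree-decomposition with bags of size at most $w$. For a vertex $x$ of the tree, let $V_x$ be the set of nodes that occur only in bags at or below $x$. All outside neighbors of $V_x$ lie in the bag of $x$, so at most $2w$ edges of $\mathcal P$ leave $V_x$. Call $x$ *large* if $H[V_x]$ has path-width more than $2w$, and *branching* if it has at least two large children.

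From a large vertex $x$, descend as long as there is exactly one large child. Insert path-decompositions of the subtrees hanging from this descending path into the sequence of its bags. This shows that the path-width of $H[V_x]$ is at most $w$ plus the largest path-width of a hanging subtree. By induction, if no descending path contains $M$ branching vertices, $H$ has path-width at most $(M+2)w$.

Hence, if the lemma fails, we obtain arbitrarily long chains $U_0\subset U_1\subset\dots\subset U_M$ in which at most $2w$ edges of $\mathcal P$ leave each $U_i$, and each $H[U_{i+1}\setminus U_i]$ has path-width more than $2w$.

For $i<j$, an *$(i,j)$-crossing* is a subpath of $\mathcal P$ with one end in $U_i$, the other end outside $U_j$, and all inner nodes in $U_j\setminus U_i$. These crossings are edge-disjoint, and there are at most $2w$ of them. Passing to a subchain and using Ramsey's theorem, we may assume that $M=2(2w)!+2$, that $U_M\setminus U_0$ contains no terminal, and that the number $r$ of $(i,j)$-crossings is the same for all $i<j$.

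Let $Q_1,\dots,Q_r$ be the $(0,M)$-crossings, oriented away from $U_0$. Each contains an $(i,i+1)$-crossing. So each contains exactly one, and there are no others. This has two consequences.

(i) After leaving $U_{i+1}$, a path $Q_j$ never returns to $U_i$.

(ii) Every node $v$ of $U_{M-1}\setminus U_1$ is an inner node of some $Q_j$. Indeed, follow $\mathcal P$ from $v$ in both directions until it leaves $U_M\setminus U_0$. If it left twice on the same side, there would be an additional $(0,1)$-crossing or $(M-1,M)$-crossing.

For $i=1,\dots,(2w)!$, take the piece of each $Q_j$ that starts at its first node outside $U_{2i}$ and stops just before its first node outside $U_{2i+2}$. Some pieces may be empty. Let $B_i$ be the set of nodes of these pieces. The sets $B_i$ are disjoint, and $B_i\supseteq U_{2i+1}\setminus U_{2i}$ by (i) and (ii).

By the claim, $H[B_i]$ contains a second system of paths from the first nodes of the pieces to their last nodes. It defines a permutation $\pi_i$ of $\{1,\dots,r\}$ that fixes the indices of empty pieces. Two of the $(2w)!+1$ partial products of the $\pi_i$ are equal, so some nonempty run of consecutive $\pi_i$ has the identity as its product. Substituting the second systems along this run gives a second linkage, a contradiction. ∎

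The next proof adapts an argument of Diestel [7]; see also [15] for rooted grids.

**Lemma 2.** *Let $T$ be a tree with $m$ vertices, and let $Z$ be well-linked in $H$ with $|Z|>2m$. Then $H$ has a $T$-minor in which every branch set meets $Z$.*

**Proof.** Order the vertices of $T$ so that the first $i$ of them induce a tree $T_i$, for every $i$. Call a separation $(A,B)$ of order at most $m$ *small* if $|Z\cap A|\le m$. In that case $|Z\cap B|>m$, so $|Z\cap A|\le|A\cap B|$. Say that $(A',B')$ *extends* $(A,B)$ if $A\subseteq A'$ and $B'\subseteq B$.

A small separation of order $i$ is *good* if no small separation of lower order extends it, and $H[A]$ has a $T_i$-minor with exactly one node of $A\cap B$ in each branch set. The separation $(\emptyset,V(H))$ is good.

Let $(A,B)$ be good of order $i<m$, with $|A|$ maximum. If $i=0$, choose any $y\notin A$. Otherwise, let $x\in A\cap B$ lie in the branch set to which the next vertex of $T$ is attached. Then $x$ has a neighbor $y\in B\setminus A$, since otherwise $(A,B-x)$ would be a small extension of lower order. The separation $(A+y,B)$ is small and carries a $T_{i+1}$-minor.

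Suppose that a small separation $(A',B')$ of order at most $i$ extends $(A+y,B)$. Its order is then exactly $i$, and Menger's theorem gives $i$ disjoint paths from $A\cap B$ to $A'\cap B'$ in $H[B\cap A']$. Extending the branch sets of $T_i$ along them shows that $(A',B')$ is good, contrary to the choice of $A$. Hence $(A+y,B)$ is good.

We thus reach a good separation $(A,B)$ of order $m$. There are $m$ disjoint paths from $A\cap B$ to $Z$ in $H[B]$. Otherwise some extension $(A',B')$ of lower order would have $Z\cap B\subseteq B'$, and it would be small because $Z$ is well-linked. Extend the branch sets along these paths. ∎

**Lemma 3.** *For every $q$ there is an integer $z$ such that no feasible $q$-request has a well-linked set of $z$ essential nodes.*

**Proof.** Let $T$ be a tree whose path-width exceeds the bound of Lemma 1, and let $z=2|V(T)|+1$. Suppose that such a set exists. By Lemma 2, the graph contains a tree $T'$ that is partitioned into subtrees, each containing an essential node, whose contraction gives $T$. Prolong the two ends of each pair by new pendant nodes, so that the terminals are distinct and lie outside $T'$.

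Among all graphs with a feasible $q$-request and such a tree, choose one with the fewest nodes and edges. Then every node is essential. Indeed, a nonessential node outside $T'$ could be deleted. A nonessential node $v$ of $T'$ could be contracted into a neighbor in its own subtree. A linkage avoiding $v$ survives this contraction, and the images of essential nodes are essential because every linkage lifts to the original graph.

By minimality, every edge outside $T'$ also belongs to every linkage. Two linkages have the same degree at each node, so their symmetric difference is a subgraph of $T'$ with all degrees even. It is therefore empty. Hence the graph has a vital linkage and a $T$-minor, a contradiction. ∎

## 3. A WEIGHTED REROUTING THEOREM

Lemma 3 allows a linkage to avoid one node of a highly connected set. We now show that a linkage can avoid almost all of it. A probability measure $\mu$ on $V(H)$ is *$(J,\eta)$-unbreakable* if every separation $(A,B)$ of order at most $J$ has $\mu(A)\le\eta$ or $\mu(B)\le\eta$.

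**Theorem 5.** *For every $q$ there is a constant $\kappa$ with the following property. If $0<\eta<1/3$ and $\mu$ is $(\kappa/\eta,\eta)$-unbreakable in $H$, then every feasible $q$-request in $H$ has a linkage whose nodes have total measure at most $2\eta$.*

**Proof.** Take $z$ from Lemma 3, and put
$$\rho=\eta/(z+q),\qquad t=\lceil z^3/\rho\rceil,\qquad \kappa=2z^3(z+q)^2 .$$
Then $J=(z+q)(t+1)$ is at most $\kappa/\eta$.

For a node set $Y$, let $f(Y)$ be the least order of a separation $(A,B)$ with $Y\subseteq A$ and $\mu(A)\le\eta$, or $\infty$ if there is none. The separation $(\{v\},V(H))$ shows that $f(\{v\})\le1$. Moreover,
$$f(Y\cup Y')\le f(Y)+f(Y')\quad\text{whenever } f(Y)+f(Y')\le J. \tag{1}$$
Indeed, if $(A,B)$ and $(A',B')$ attain the two values, the separation $(A\cup A',B\cap B')$ has order at most their sum. As $\mu(B\cap B')\ge1-2\eta>\eta$, we have $\mu(A\cup A')\le\eta$.

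Let $\mathcal P$ be a linkage of minimum measure. Walk along each of its paths, and cut off alternately a shortest interval $I$ with $f(I)\ge t$ and a shortest interval $I'$ with $\mu(I')\ge\rho$. By (1), each such $I$ has $f(I)=t$.

CASE 1. *Fewer than $z$ complete pairs $(I,I')$ are obtained.* Each path ends with at most one incomplete pair. So $\mathcal P$ is covered by at most $z+q$ intervals with $f\le t$, at most $z$ single nodes (the last nodes of the intervals $I'$), and at most $z+q$ intervals of measure less than $\rho$. By (1), the union of the sets of the first two kinds has measure at most $\eta$. Hence $\mu(\mathcal P)\le2\eta$.

CASE 2. *There are complete pairs $(I_1,I_1'),\dots,(I_z,I_z')$.* By Menger's theorem and unbreakability, any two of the intervals $I_i$ are joined by $t$ disjoint paths. The $z$ lightest of these paths have total measure at most $z/t$. Let $W$ be the set of their nodes, taken over all pairs of intervals. Then $\mu(W)<z^3/t\le\rho$.

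Start with the graph $H[V(\mathcal P)\cup W]$. For $i=1,\dots,z$ in turn, delete the nodes of $I_i'\setminus W$ one at a time, starting from the end far from $I_i$. Stop at the first node $y_i$ that is essential in the current graph. Such a node is reached, since otherwise the remaining graph would contain a linkage of measure at most $\mu(\mathcal P)-\rho+\mu(W)<\mu(\mathcal P)$.

In the final graph, all nodes of $Z=\{y_1,\dots,y_z\}$ are essential. This graph still contains $W$. It also contains the disjoint paths $I_i^+$ obtained by prolonging $I_i$ up to $y_i$.

Suppose that it has a separation $(A,B)$ of order less than $\min(|Z\cap A|,|Z\cap B|)$. Then some $I_i^+$ meets $A$ and avoids $A\cap B$, so it lies in $A\setminus B$. Similarly, some $I_j^+$ lies in $B\setminus A$. But these two paths are joined by $z>|A\cap B|$ disjoint paths in $W$. Hence $Z$ is well-linked, contrary to Lemma 3. So Case 2 does not occur. ∎

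## 4. DECOMPOSITION INTO CELLS

A *$K$-decomposition* of a graph $H$ is a rooted binary tree whose leaves are the blocks of a partition of $V(H)$, such that the union of the blocks below any vertex is a $K$-cut. The goal of this section is the following result.

**Theorem 6.** *For all $q$, $d$ and $0<\eta<1$ there is an integer $K$ with the following property. If a $(q,d)$-task on a graph $H$ has a solution, then there are a $K$-decomposition of $H$ and a solution such that every block is of one of two kinds:*

*(i) a single node, called a resolved node;*

*(ii) a nonempty set $B$, called a cell, of which the solution uses at most $\eta|B|$ nodes.*

Theorem 5 does not apply directly to the uniform measure. Most nodes of a highly connected region may lie behind one small separator, most of the remaining ones behind a second, and so on. The next lemma deals with this by averaging over several such stages.

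**Lemma 4.** *For every integer $J\ge1$ and $0<\gamma<1$ there is an integer $K_1$ with the following property. Let $C$ be a set of rank more than $K_1$ in a matroid. Then some average $\mu$ of uniform measures on sets $C\setminus F$, with $F$ a flat of rank at most $K_1$, satisfies $\mu(Y)\le\gamma$ for all sets $Y$ of rank at most $J$.*

**Proof.** Choose an integer $b$ with $(1-\gamma)^b\le\gamma/2$. Put $m=\lceil2J/\gamma\rceil$ and $K_1=bmJ$. Let $F_0$ be the closure of the empty set. If the uniform measure on $C\setminus F_i$ does not have the required property, some set $Y$ of rank at most $J$ contains more than a fraction $\gamma$ of $C\setminus F_i$. Let $F_{i+1}$ be the closure of $F_i\cup Y$. We may assume that this continues up to $F_{bm}$.

Let $\mu$ be the average of the uniform measures $\mu_i$ on $C\setminus F_{bi}$, for $0\le i<m$. The measure $\mu_i$ gives at least $1-\gamma/2$ to $F_{b(i+1)}\setminus F_{bi}$. Elements chosen from distinct such differences are independent, so a set $Y$ of rank at most $J$ meets at most $J$ of them. Hence $\mu(Y)\le J/m+\gamma/2\le\gamma$. ∎

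**Proof of Theorem 6.** Put $\gamma=\eta/(4d)$ and $J=\lceil\kappa/\gamma\rceil$. Take $K_1$ from Lemma 4 for $2J$ and $\gamma$, and let $K=2(K_1+1)$.

We follow the usual recursive construction of tree-decompositions [17], but create a cell where that construction would stop. We maintain a partition of $V(H)$ into resolved nodes, cells and *open sets*. For every open set $C$, the set $\partial C$ of its outside neighbors in $H$ consists of at most $K_1+1$ resolved nodes. We also maintain an induced subgraph $H'$ in which the task has a solution, and which is obtained by deleting nodes of cells only. Initially $V(H)$ is open and $H'=H$.

Let $C$ be an open set, $Z=\partial C$ and $H_C=H[C\cup Z]$. Note that $H_C$ is a subgraph of $H'$. Empty sets produced below are discarded.

CASE 1. *$|Z|\le K_1$.* Resolve any node $v\in C$, and make $C-v$ open.

CASE 2. *$|Z|=K_1+1$ and $Z$ is not well-linked in $H_C$.* Let $(A,B)$ be a separation that shows this. Resolve the nodes of $C\cap A\cap B$, and make $C\setminus B$ and $C\setminus A$ open. We have $\partial(C\setminus B)\subseteq(Z\setminus B)\cup(A\cap B)$, and this set is smaller than $Z$. The same holds on the other side. In particular, both new open sets differ from $C$.

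CASE 3. *$|Z|=K_1+1$ and $Z$ is well-linked in $H_C$.* The maximum number of disjoint paths from a set $Y$ to $Z$ in $H_C$ is the rank function of a matroid on $C\cup Z$ [16]. We choose a flat $F$ of rank at most $K_1$. If $C$ has rank at most $K_1$, let $F$ be its closure.

Otherwise, take $\mu$ from Lemma 4. Consider a separation $(A,B)$ of $H'$ of order at most $J$. As $Z$ is well-linked, we may assume that $|Z\cap A|\le J$. Every path from $A$ to $Z$ ends in $Z\cap A$ or meets $A\cap B$. So $A\cap V(H_C)$ has rank at most $2J$, and $\mu(A)\le\gamma$. Thus $\mu$ is $(J,\gamma)$-unbreakable in $H'$.

Applying Theorem 5 to each request gives a solution in $H'$ whose support has measure at most $2d\gamma\le\eta$. For one of the flats $F$ that define $\mu$, this solution uses at most $\eta|C\setminus F|$ nodes of $C\setminus F$. Choose this flat, and delete the other nodes of $C\setminus F$ from $H'$.

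In both situations, Menger's theorem gives a separation $(A,B)$ of $H_C$ with $F\subseteq A$ and $Z\subseteq B$, whose order is the rank of $F$. The rank of $A$ is at most this order, so $A=F$. Make $C\setminus F$ a cell, resolve the nodes of $C\cap A\cap B$, and make $A\setminus B$ open. The latter set is contained in $C$ and has at most $K_1$ outside neighbors, so it differs from $C$.

Open sets strictly shrink, so the process ends. In each step, every edge that leaves $C$ or joins two of its new parts meets $Z\cup\{v\}$ in Case 1, and $Z\cup(A\cap B)$ otherwise. Hence every union of new parts is a $K$-cut, and the steps can be arranged into a binary tree. Any solution in the final graph $H'$ satisfies (ii). ∎

## 5. ENUMERATING THE CUTS

We will apply Theorem 6 to a subgraph that contains an unknown solution. The algorithm must therefore find the cuts of this subgraph without knowing it. We show that this is possible after adding a few nodes to the subgraph.

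Fix a polynomial rule that selects a shortest path between two given nodes of a graph. A *$K$-ball* of $G$ is obtained as follows. At most $K$ times, choose two nodes and delete the nodes of the selected path between them in the current graph. Then take the nodes within a given distance of a given node in the remaining graph. In particular, single nodes are $K$-balls.

A set is *$(K,s)$-simple* if it is given by a formula with unions, intersections and complements that has at most $s$ occurrences of $K$-balls. If $G$ has $n$ nodes, these sets can be listed in time $n^{O(Ks)}$.

**Lemma 5.** *Let $X$ be the union of the node sets of $p$ paths in a graph $G$ with $n\ge2$ nodes. Let $K\ge1$ and $0<\eta<1$. There is a set $W$ with $|W|\le\eta|X|$ such that every $K$-cut of $G[X\cup W]$ agrees on $X$ with a $(K,s)$-simple set of $G$, where $s=O(K^4p^4\eta^{-1}\log^4n)$.*

**Proof.** Put
$$h=\lceil\log_2n\rceil+1,\qquad \lambda=Kph+1,\qquad \delta=\frac{\eta}{4h\lambda(K+1)p}.$$
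For $0\le i<h$, cut each path, from its first node on, into consecutive intervals of $2^i$ nodes, and discard the remainder. Call these intervals *dyadic*. Every subpath is a union of at most $2h$ dyadic intervals, and every node lies in at most $ph$ of them. Two disjoint dyadic intervals $A,B$ are *close* if $G$ contains $K+1$ disjoint paths between them, each with at most $\delta\min(|A|,|B|)$ nodes.

Let $\Gamma_i$ be the graph whose vertices are the dyadic intervals of size at least $2^i$, and whose edges are the close pairs with minimum size $2^i$. It has at most $2p|X|/2^i$ vertices. Let $\Gamma_i'$ be a minimal spanning subgraph that has the same components as $\Gamma_i$ after the deletion of any set of fewer than $\lambda$ vertices. By minimality, $\Gamma_i'$ has no $(\lambda+1)$-connected subgraph. Every graph of average degree at least $4\lambda$ has such a subgraph (Mader [14]). So $\Gamma_i'$ has at most $4\lambda p|X|/2^i$ edges.

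For each edge of each $\Gamma_i'$, put into $W$ the nodes of $K+1$ paths showing that its ends are close. Then $|W|\le4h\lambda(K+1)p\,\delta|X|=\eta|X|$.

Let $Y$ be a $K$-cut of $H=G[X\cup W]$, and let $S$ be a set of at most $K$ nodes that meets all edges leaving $Y$. The set $X\setminus S$ is a union of at most $2hp(K+1)$ dyadic intervals that avoid $S$. Each lies inside $Y$ or outside $Y$. Consider two of them, $A$ inside and $B$ outside.

These two intervals are not close. Otherwise they would be adjacent in some $\Gamma_i$. Fewer than $\lambda$ intervals meet $S$, so $\Gamma_i'$ would contain a path from $A$ to $B$ through intervals that avoid $S$. For every edge of this path, one of its $K+1$ paths in $W$ also avoids $S$. Thus $A$ and $B$ would be connected in $H-S$, which is impossible.

We now construct a set $Y_{AB}$ that contains $A$ and avoids $B$. By symmetry and complementation, we may assume that $|A|\le|B|$. If $\delta|A|<1$, take the union of the single nodes of $A$.

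Otherwise, as long as the current graph has a path from $A$ to $B$ with at most $\delta|A|$ nodes, delete the selected path between a closest pair of remaining nodes of $A$ and $B$. This happens at most $K$ times, and each deleted path contains exactly one node of $A$. Cut the rest of $A$ into at most $2/\delta+K+1$ subpaths with at most $\lfloor\delta|A|\rfloor$ nodes each. In the remaining graph, the ball of radius $\lfloor\delta|A|\rfloor-1$ around the first node of such a subpath contains the subpath and avoids $B$. Let $Y_{AB}$ be the union of these balls and of the deleted nodes of $A$.

The set $\bigcup_A\bigcap_BY_{AB}$ agrees with $Y$ on $X\setminus S$, and it can be corrected on $S$ with single nodes. The resulting formula uses $O((hpK)^2/\delta)$ balls. ∎

## 6. ALGORITHMS FOR TASKS

In this section, $n$ is the number of nodes of the graph of the task. Consider a task on $G[U]$. A *split* along a set $Y$ prescribes, for each pair of terminals, the sequence of oriented edges by which its path passes between $U\cap Y$ and $U\setminus Y$. We allow at most $2K$ such edges per request, so there are $n^{O(dK)}$ splits along $Y$.

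A split defines one task on $G[U\cap Y]$ and one on $G[U\setminus Y]$. Their pairs are the ends of the segments between the prescribed edges, so each request grows by at most $2K$ pairs. Any solutions of these two tasks combine into a solution of the original task, because they lie in disjoint node sets.

Conversely, consider a solution contained in an induced subgraph $H$, and suppose that $Y$ agrees on its support with a $K$-cut of $H$. Each of its linkages has maximum degree at most 2, so it has at most $2K$ edges leaving $Y$. The solution therefore induces a split along $Y$, and its *restrictions* to the two sides solve the two tasks.

**Theorem 7.** *Fix $q$. A solution of minimum size to a $(q,d)$-task, if there is one, can be found in time $\exp(O((d\log n)^a))$.*

**Proof.** Put $\eta=1/(8d)$, $K=\lceil\kappa/\eta\rceil$ and $\Delta=\lceil\eta^{-1}\ln n\rceil$. Take $s$ from Lemma 5 for $p=d(q+2K\Delta)$ and accuracy $1/2$.

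The algorithm is recursive, with depth at most $\Delta$. If the two terminals of every pair coincide, it returns the trivial solution, provided that this is a solution. Otherwise it tries all splits along all $(K,s)$-simple sets of $G$, solves the two tasks, and keeps a smallest combination. As $K$, $s$ and $\Delta$ are polynomial in $d\log n$, the running time is as stated.

Fix a solution of minimum size, with support $X_0$. Consider a restriction of it obtained by at most $\Delta$ splits, with support $X$ and $|X|\ge2$. It suffices to show that this restriction induces a split, along a simple set, that leaves at least $\eta|X|$ nodes of $X$ on each side. Following these splits, the recursion reaches supports of at most one node within depth $\Delta$. It then returns a solution of size at most $|X_0|$.

The set $X$ is a union of at most $p$ paths. Take $W$ from Lemma 5, so that $|W|\le|X|/2$, and let $\mu$ be uniform on $X$. If $\mu$ were $(K,\eta)$-unbreakable in $G[X\cup W]$, it would also be so in $G[X_0\cup W]$. Apply Theorem 5 in the latter graph to the $d$ *original* requests. This gives a solution of size at most
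$$|X_0|-|X|+|W|+2d\eta|X|<|X_0|,$$
a contradiction.

So $G[X\cup W]$ has a separation $(A,B)$ of order at most $K$ with more than $\eta|X|$ nodes of $X$ in each of $A$ and $B$. Choose $Y$ with $A\setminus B\subseteq Y\subseteq A$ so that $|Y\cap X|$ is as close to $|X|/2$ as possible. Then $Y$ is a $K$-cut, and both $Y$ and its complement contain at least $\eta|X|$ nodes of $X$. Lemma 5 gives the required simple set. ∎

Now give each node a *length* in $\{0,1\}$ and a rational *cost* in $[0,1]$. The length $\ell(P)$ of a path is the sum of the lengths of its nodes. The cost $c(\mathcal S)$ of a solution is the total cost of its support. The *excess* of a solution $\mathcal S'$ over a solution $\mathcal S$ is
$$\bigl(c(\mathcal S')-c(\mathcal S)\bigr)^++\sum_{P}\bigl(\ell(P')-\ell(P)\bigr)^+ ,$$
where $P$ ranges over the paths of $\mathcal S$, $P'$ is the corresponding path of $\mathcal S'$, and $x^+=\max(x,0)$.

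A solution of size $\sigma$ has excess at most $(d+1)\sigma$ over any other. When solutions are combined across a split, the excess is at most the sum of the excesses on the two sides.

**Theorem 8.** *Fix $q$, $d$ and an integer $r\ge1$. Given a $(q,d)$-task, one can compute with $\exp(O(\log^an))$ operations a table of solutions with the following property. For every solution $\mathcal S$, of size $m$ say, some solution in the table has excess at most $2(d+1)m/r$ over $\mathcal S$.*

**Proof.** We use induction on $r$, for all $q$ at once. For $r=1$, a solution of minimum size suffices, and Theorem 7 finds one.

To pass from $r$ to $r+1$, choose $\eta>0$ with $(1+\eta)^2\le(r+2)/(r+1)$. Take $K$ from Theorem 6, and $s$ from Lemma 5 for $p=dq$.

The algorithm recursively tries all splits along $(K,s)$-simple sets of $G$, to depth $\lceil\log_{3/2}n\rceil$, and forms all combinations of the returned solutions. Whenever the current task is a $(q+2K,d)$-task, it also runs on it the algorithm for $q+2K$, $d$ and $r$. Each call keeps only a cheapest solution for each vector of path lengths, which does not harm any bound on the excess. At the end, a solution of minimum size is added to the table.

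Every task in the recursion has $O(\log n)$ pairs, so its table has $n^{O(\log n)}$ entries. The algorithm makes $\exp(O(\log^6n))$ calls to the algorithm for $r$. Hence the exponent $a$ can be chosen independently of $r$.

Let $X$ be the support of $\mathcal S$, and let $\sigma$ be the minimum size of a solution. If $\sigma\le2m/(r+1)$, the solution of minimum size has the required excess. So assume that $\sigma>2m/(r+1)$.

Take $W$ from Lemma 5, and apply Theorem 6 to $H=G[X\cup W]$. Let $b$ be the total number of nodes in cells. The solution provided by that theorem shows that $\sigma\le|V(H)|-b+\eta b$. Therefore
$$b\le(1+\eta)^2m-\sigma\le\frac{r}{r+1}\,m. \tag{2}$$

Given at least two blocks of the decomposition, some vertex of its tree has between one third and two thirds of them below it. The corresponding $K$-cut agrees on $X$ with a simple set. So one of the trees of splits tried by the algorithm divides $\mathcal S$ into its restrictions to the individual blocks.

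Every block is a $K$-cut, so each of these restrictions solves a $(q+2K,d)$-task. For a resolved node, this task has only one solution, and the excess is zero. For a cell $B$, the induction hypothesis gives excess at most $2(d+1)|B|/r$. By (2), the total excess is at most $2(d+1)m/(r+1)$. ∎

The same induction has a purely structural form.

**Lemma 6.** *For all $q$, $d$ and $r$ there is an integer $K'$ with the following property. For every solution $\mathcal S$ of a $(q,d)$-task, with support $X$, there is a solution with support $X'\subseteq X$ and excess at most $2(d+1)|X|/r$ over $\mathcal S$, such that $G[X']$ has a $K'$-decomposition into single nodes.*

**Proof.** We may assume that $G=G[X]$. Let $X_0$ be the support of a solution of minimum size. Theorem 6, applied to $G[X_0]$ with $\eta=1/2$, produces no cell, because a cell would give a smaller solution. This settles $r=1$. It also settles the step from $r$ to $r+1$ when $|X_0|\le2|X|/(r+1)$.

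Otherwise, apply Theorem 6 to $G[X]$, with $\eta$ as in the previous proof. Then (2) holds with $m=|X|$. In each cell, replace the restriction of $\mathcal S$ by the solution given by the induction hypothesis for $q+2K$, $d$ and $r$. The excess is bounded as before. Each replacement comes with a $K''$-decomposition, which we attach at the leaf of its cell. The result is a $(K+K'')$-decomposition of the graph induced by the new support. ∎

## 7. APPLICATION TO THE HNDP

Given an instance of the HNDP and integers $\alpha(e)\ge2$, we build a graph $\widehat G$. Each edge $e=uv$ is represented by a path $T_e$ with $\alpha(e)$ nodes, whose ends are called $(e,u)$ and $(e,v)$. For each $u\in N$, the ends $(e,u)$ are made pairwise adjacent. In the node version they are instead joined to one new node, of length and cost zero.

We enumerate the first edge $e$ and the last edge $f$ of each required $s_jt_j$-path, and put the pair $(e,s_j),(f,t_j)$ into request $j$. This gives at most $|E|^{2kd}$ tasks, each of them a $(k,d)$-task. The correspondence with networks is as follows.

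(a) Let $F$ be the union of the required paths in a feasible network. These paths give a solution of one of the tasks. Its support consists of the paths $T_e$ with $e\in F$ and, in the node version, at most $2|F|$ further nodes.

(b) Each path in a solution of a task defines an $s_jt_j$-walk in $G$, formed by the edges $e$ for which it traverses all of $T_e$. The walks of one request are edge-disjoint and, in the node version, have no common inner node. Shortening them to paths gives a network $F'$ that meets all requirements. For every $e\in F'$, the path $T_e$ lies in the support.

**Proof of Theorem 2.** Put $\Lambda=4|E|+1$ and $\alpha(e)=\Lambda c(e)+2$. By (a), some task has a solution of size less than $\Lambda(\mathrm{OPT}+1)$. Theorem 7 finds such a solution, and (b) turns it into a network of cost less than $\mathrm{OPT}+1$. This network is optimal, as the costs are integers. ∎

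**Proof of Theorem 1.** Put $M=|E|$. We may assume that $L\le M$. Suppose first that $\mathrm{OPT}>0$. By trying all values $2^ic(e)>0$ with $0\le i\le\lceil\log_2M\rceil$, we may assume that we know a number $\Gamma$ with $\mathrm{OPT}\le\Gamma\le2\,\mathrm{OPT}$. Discard the edges that cost more than $\Gamma$, and put
$$h=\lceil M/L\rceil,\qquad \alpha(e)=h+\lceil Mc(e)/\Gamma\rceil+1 .$$
Give length 1 to exactly $h$ nodes of $T_e$. Give every node of $T_e$ the cost $Mc(e)/(\Gamma\alpha(e))$, which is at most 1. The graph $\widehat G$ has polynomial size.

Some optimal network $F$ is the union of its required paths, so it has at most $kdL$ edges. The solution given by (a) has cost $M\,\mathrm{OPT}/\Gamma$, and its paths have length at most $hL$. Its size is at most
$$2\sum_{e\in F}\alpha(e)\le2(2kd+3)M\le10kdM .$$

Apply Theorem 8 with $r=\lceil40kd(d+1)/\varepsilon\rceil$. The table contains a solution of excess at most $\varepsilon M/2$ over this one. Its paths have length at most $hL+\varepsilon M/2\le(1+\varepsilon)hL$. So (b) gives a $(1+\varepsilon)L$-feasible network of cost at most
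$$\mathrm{OPT}+\varepsilon\Gamma/2\le(1+\varepsilon)\mathrm{OPT}.$$

To cover the case $\mathrm{OPT}=0$, make one further run on the edges of cost zero, with $\Gamma=1$. Among all table entries whose paths have length at most $(1+\varepsilon)hL$, return one that gives a cheapest network. ∎

**Proof of Theorem 3.** We may assume that $G$ is the union of the required paths of the given network. Put $\alpha(e)=2$, and give both nodes of $T_e$ length 1 and cost 0. The solution from (a) has size at most $4kdL$. Apply Lemma 6 with $r=\lceil4kd(d+1)/\varepsilon\rceil$. The excess is at most $2\varepsilon L$, so (b) gives a $(1+\varepsilon)L$-feasible subnetwork $F'$.

A matching across a $K'$-cut has at most $K'$ edges. Hence $\widehat G[X']$ has maximum-matching-width at most $K'$. The tree-width of a graph is at most three times its maximum-matching-width [19]. After the at most $2d$ demand nodes are deleted, $F'$ is a minor of $\widehat G[X']$. So $F'$ has tree-width at most $3K'+2d$. ∎

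## 8. CONCLUDING REMARKS

In this article we have shown that, for fixed $d$ and $k$ and an arbitrary hop bound, the HNDP can be solved in quasi-polynomial time up to a factor $1+\varepsilon$ in both cost and hops. The same method solves the problem without hop constraints exactly, for fixed $k$, polylogarithmically many demands and polynomially bounded integer costs. Consequently, neither of these tasks is *NP*-hard unless every problem in *NP* has a quasi-polynomial algorithm.

The algorithms are not practical. Their constants come from the unique linkage theorem, and the induction in Theorem 8 iterates those constants. It would be interesting to know whether the running times can be made polynomial for fixed $d$, as in the problem without shared edges studied in [20]. Theorem 3 loses nothing in cost, and we do not know whether the factor $1+\varepsilon$ on the cost can also be removed from Theorem 1.
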